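\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{On the Exact Decay of the Bit Error Probability of Regular LDPC Codes Beyond the Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error probability of $(J,K)$-regular LDPC codes of length $N$, with $3\le J<K$, after $l$ iterations of belief propagation (BP). The channel is the erasure channel, or a symmetric channel with sub-Gaussian log-likelihood ratio, such as the binary symmetric or Gaussian channel, used below the BP threshold. We prove that in almost every code, all but a vanishing fraction of the bits have error probability $\exp\{-(a+o(1))(J-1)^l\}$ whenever $l\to\infty$ and $(J-1)^l=o(N)$. The constant $a$ is that of density evolution. It is strictly smaller than the constant in the lower bound of Peng et al., and the range of $l$ extends far beyond the point where the computation graph stops being a tree. It follows that the bit error rate of almost every code is at least $\exp\{-C\min((J-1)^l,N)\}$ for all $l$. For the ensemble average, we prove the lower bound with constant $a+o(1)$ for all large $l$ and $N$ on every nontrivial symmetric channel.
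\end{abstract}

\section{Introduction}

A decoder that works at high throughput or on a small energy budget can afford only a limited number of iterations. For low-density parity-check (LDPC) codes \cite{gallager} under belief propagation (BP), it is therefore important to know how much reliability $l$ iterations provide at block length $N$.

Density evolution \cite{ru2001} answers this question as long as the computation graph is a tree. Under that condition, Lentmaier et al.\ \cite{lentmaier} showed that the bit error rate (BER) of a $(J,K)$-regular code below the BP threshold is at most $\exp\{-c(J-1)^l\}$ for large $l$; see also \cite{jin}. Peng et al.\ \cite[Theorem 2]{peng} gave a converse for the binary erasure channel (BEC), the binary symmetric channel (BSC) and the binary-input Gaussian (BI-AWGN) channel. Their lower bound on the ensemble-average BER has the form $e^{-\Theta(w)}$, where, for any fixed $\theta<1$,
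\begin{equation}\label{eq:peng}
w=\begin{cases}
\frac{J(J-1)^l-2}{J-2}, & l\le\theta\log_{(J-1)^5(K-1)^3}N^2,\\
\Theta\big((J-1)^l(K-1)^l\big), & \text{for larger } l \text{ up to } \log_{(J-1)(K-1)}N-O(1),\\
N, & \text{afterwards.}
\end{cases}
\end{equation}
In the first range the upper and lower bounds share the base $J-1$, but the constant in front of $(J-1)^l$ is not determined. In the second range the bases differ, as is pointed out in \cite{peng}. Moreover, a lower bound on the ensemble average need not hold for a typical code.

Less is known once cycles enter the computation graph. Mori et al.\ \cite{mori} computed the $1/N$ correction to density evolution on the BEC for fixed $l$. Burshtein and Miller \cite{bm} and Korada and Urbanke \cite{ku} used expansion to control arbitrarily many iterations of certain decoders with hard-decision or bounded messages. These works do not identify the decay rate of BP as a function of $l$.

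\subsection{Our Contributions}

We determine this rate, including its constant. Let $3\le J<K$, and let $P_l^{DE}$ be the error probability predicted by density evolution. Our results are as follows.

(i) On every nontrivial binary-input memoryless symmetric (BMS) channel, the limit $a=\lim_l -(J-1)^{-l}\ln P_l^{DE}$ exists. It can be computed to any precision, and it is strictly smaller than the corresponding constant in \cite{peng} (Theorem~\ref{thm:de}).

(ii) Our main result (Theorem~\ref{thm:main}) concerns individual codes. The channel is the BEC, or a BMS channel with sub-Gaussian log-likelihood ratio (LLR) below the BP threshold. In almost every code, each bit that is far from short cycles has error probability
\begin{equation}\label{eq:intro}
\exp\{-(a+o(1))(J-1)^l\}\qquad\text{when } l\to\infty,\quad (J-1)^l=o(N).
\end{equation}
The base is thus $J-1$ throughout the second range of (\ref{eq:peng}) and well into the third. Below the threshold, (\ref{eq:intro}) fails when $(J-1)^l/N\to\infty$, so the range has the best possible order.

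(iii) For the ensemble average, the lower bound in (\ref{eq:intro}) holds on every nontrivial BMS channel, at every noise level and with no upper limit on $l$ (Theorem~\ref{thm:avg}). For large $l$ and $N$ this improves all three cases of (\ref{eq:peng}).

Several tools come from earlier work. The subtrees that we call deviations are due to Wiberg \cite{wiberg}, and they correspond to the valid trees of \cite{peng}. Union bounds over them were used on cycle-free neighborhoods in \cite{wiberg,kv,hsu,ads}. Theorem~\ref{thm:de} is a short consequence of the Bhattacharyya recursion of \cite{lentmaier} and a genie argument. Applying density evolution to the first few iterations and a global graph property to the rest follows \cite{bm,ku}.

The proof of (\ref{eq:intro}) adds three steps. We show that every deviation of size $o(N)$ from a typical bit is almost embedded in the Tanner graph, although the full computation graph is not. We bound the effect of the remaining branches by a spectral argument. Finally, we reverse the signs along one deviation, which turns the union bound into a \emph{lower} bound on the error probability.

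\subsection{Paper Organization}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:de} identifies the constant $a$. Section~\ref{sec:main} proves the main result and discusses its tightness. Section~\ref{sec:avg} treats the ensemble average. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:con} concludes. Three lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

Throughout, $3\le J<K$ are fixed, and
\[
d=J-1,\qquad k=K-1 .
\]
Constants, including those in $O(\cdot)$, depend only on $J$, $K$ and the channel unless stated otherwise.

\subsection{Graphs and the Ensemble of LDPC Codes}

A code is given by a simple Tanner graph $G$ with $N$ variable nodes of degree $J$ and $NJ/K$ check nodes of degree $K$. Its parity-check matrix is $H$. The ensemble LDPC$(N,x^J,x^K)$ is the uniform distribution on these graphs. It is obtained by matching the $NJ$ variable sockets to the $NJ$ check sockets at random and conditioning on the absence of parallel edges. This event has probability bounded away from zero.

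A walk is \emph{non-backtracking} if it never reverses the step just taken. A variable node $v$ is \emph{$R$-tree-like} if the non-backtracking walks of length at most $R$ from $v$ have distinct endpoints. If the girth exceeds $2R$, every variable node is $R$-tree-like. We use two standard facts about the ensemble. A given variable node is $R$-tree-like with probability $1-O(K^{2R}/N)$ \cite[Appendix A]{ru2001}. For fixed $R$, the probability that the girth exceeds $2R$ has a positive limit \cite{dehghan}.

\subsection{Channels}

We assume that the all-zero word is sent over a BMS channel. The channel LLRs $L_w$, one for each variable node $w$, are independent copies of a variable $L\in(-\infty,\infty]$. The LLR $W$ of any BMS channel is \emph{symmetric}: its law on $\mathbb{R}$, multiplied by $e^{-x/2}$, is an even measure. Its Bhattacharyya parameter and error probability satisfy \cite[Chapter 4]{mct}
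\begin{align}
\cB(W)&=\EE e^{-W/2}=\EE\,\mathrm{sech}(W/2),\label{eq:B}\\
\cE(W)&=\PP(W<0)+\tfrac12\PP(W=0)=\tfrac12\EE\big[e^{-W/2}e^{-|W|/2}\big]\le\cB(W).\label{eq:E}
\end{align}
If $\cB(W)>0$ and $W_1,\dots,W_s$ are independent copies of $W$, then
\begin{equation}\label{eq:rep}
\cE(W_1+\dots+W_s)\ge\tfrac12\cB(W)^s e^{-C_W\sqrt s},
\end{equation}
where $C_W$ depends only on the law of $W$. Indeed, the law of $W$ tilted by $e^{-x/2}/\cB(W)$ is even and has finite variance, so (\ref{eq:rep}) follows from (\ref{eq:E}) and Jensen's inequality.

We write $\beta=\cB(L)$ and always assume that the channel is \emph{nontrivial}, meaning $0<\beta<1$. On the BEC, $\beta$ is the erasure probability. The channel is \emph{sub-Gaussian} if $\EE e^{cL^2}<\infty$ for some $c>0$. The BSC, the BI-AWGN channel and all channels with bounded LLR are sub-Gaussian.

\subsection{BP Decoding and Computation Graph}

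We consider flooding BP without clipping. The check node rule is
\[
\Phi(z_1,\dots,z_k)=2\tanh^{-1}\prod_{i=1}^k\tanh(z_i/2).
\]
It is odd in each argument, and
\begin{equation}\label{eq:phi}
|\Phi(z)|\le\min_i|z_i|,\qquad e^{-\Phi(z)}\le\sum_i e^{-z_i},\qquad \Phi(z)\ge\min_i z_i-\ln k .
\end{equation}
Such bounds are standard; see, e.g., \cite{kri}. They hold for arguments of either sign. The first is immediate. The second follows by induction from the two-argument identity $e^{-\Phi}=(e^{-z_1}+e^{-z_2})/(1+e^{-z_1-z_2})$, and it implies the third.

\begin{definition}[Computation graph]
The computation graph $T$ of $v$ for $l$ iterations is the tree of non-backtracking walks of length at most $2l$ from $v$. The \emph{image} $\pi(x)$ of a node $x\in T$ is the endpoint of the walk, and its \emph{depth} is the length of the walk. The variable nodes of depth $2i$ form \emph{generation} $i$. The \emph{cone} $T_x$ consists of $x$ and all its descendants.
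\end{definition}

The map $\pi$ is injective on the neighbors of any node of $T$. Each variable node $x\in T$ carries the message
\begin{equation}\label{eq:bp}
m_x=L_{\pi(x)}+\sum_{c\text{ child of }x}\Phi\big((m_y)_{y\text{ child of }c}\big),
\end{equation}
where the sum is empty in generation $l$. The message at the root is the BP output $B_v^{(l)}$. Ties are broken by a fair coin, so the error probability of $v$ is
\[
P_v(G,l)=\PP(B_v^{(l)}<0)+\tfrac12\PP(B_v^{(l)}=0).
\]
The BER $P_e(G,l)$ is the mean of $P_v(G,l)$ over $v$, and $\overline P_e(N,l)$ is its ensemble average.

If some codeword of weight $s$ has a one at $v$, then for every $l$
\begin{equation}\label{eq:word}
P_v(G,l)\ge\cE(L_1+\dots+L_s).
\end{equation}
This holds because $P_v(G,l)$ does not depend on the transmitted word, and the right side is the optimal error probability when a uniformly random transmitted word is revealed up to addition of that codeword.

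\begin{definition}[Deviation]
For $1\le n\le l$, an \emph{$n$-deviation} is a subtree of $T$ of depth $2n$ that contains the root, all children of each of its variable nodes of generation less than $n$, and exactly one child of each of its check nodes.
\end{definition}

An $n$-deviation has $Jd^{n-1}\le2d^n$ leaves, at most $Jd^{n-1}$ inner variable nodes, and at most $2Jd^n$ check nodes. Hence the number of $n$-deviations is at most
\begin{equation}\label{eq:count}
e^{C_0d^n},\qquad C_0=2J\ln k .
\end{equation}

\subsection{Density Evolution}

Define symmetric variables by $X_0=L$ and
\[
Y_t=\Phi(X_{t-1,1},\dots,X_{t-1,k}),\qquad X_t=L+\sum_{j=1}^{d}Y_{t,j},\qquad Z_t=L+\sum_{j=1}^{J}Y_{t,j},
\]
where the terms on each right side are independent copies. If $x$ is in generation $l-t\ge1$ and $\pi$ is injective on $T_x$, then $m_x$ has the law of $X_t$. If $v$ is $2l$-tree-like, then $P_v(G,l)$ equals $P_l^{DE}=\cE(Z_l)$. Put
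\[
\beta_t=\cB(X_t),\qquad \alpha_t=-\ln\beta_t .
\]
The channel is \emph{below the BP threshold} if $\beta_t\to0$.

\section{Performance Bounds on the Tree}\label{sec:de}

This section identifies the constant in our bounds.

\begin{theorem}\label{thm:de}
For every nontrivial BMS channel, the limit $A=\lim_t\alpha_t/d^t$ exists. With $a=JA/d$,
\begin{equation}\label{eq:delim}
\lim_{t\to\infty}\frac{-\ln\cE(X_t)}{d^t}=A,\qquad \lim_{l\to\infty}\frac{-\ln P_l^{DE}}{d^l}=a .
\end{equation}
For every $t\ge0$,
\begin{equation}\label{eq:sandwich}
a_t-\frac{J\ln k}{(J-2)d^t}\le a\le a_t,\qquad\text{where } a_t=\frac{J}{d^{t+1}}\Big(\alpha_t+\frac{\alpha_0}{d-1}\Big).
\end{equation}
Moreover $0\le a<a_0=\frac{J}{J-2}\ln\frac1\beta$, and $a>0$ if and only if the channel is below the BP threshold.
\end{theorem}

\begin{proof}
By (\ref{eq:B}) and (\ref{eq:phi}), $\beta_t\le\cB(Y_{t+1})\le k\beta_t$. Since $\beta_{t+1}=\beta\,\cB(Y_{t+1})^d$,
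\[
d\alpha_t+\alpha_0-d\ln k\le\alpha_{t+1}\le d\alpha_t+\alpha_0 .
\]
Thus $a_t$ is non-increasing, while the left side of (\ref{eq:sandwich}) is non-decreasing. Their difference tends to zero, which proves the existence of $A$ and (\ref{eq:sandwich}). If $\alpha_t\to\infty$, the left side of (\ref{eq:sandwich}) is eventually positive. Conversely, $A>0$ forces $\alpha_t\to\infty$.

The event that $L_1\ne0$ and $L_2<\infty$ has positive probability, and on it $|\Phi(L_1,\dots,L_k)|<|L_1|$. Hence $\cB(Y_1)>\beta$ by (\ref{eq:B}), and $a\le a_1<a_0$.

It remains to prove (\ref{eq:delim}). The bounds $\cE(X_t)\le\beta_t$ and $P_l^{DE}\le(k\beta_{l-1})^J$ show that the lower limits are at least $A$ and $a$. For the other direction, write $l=n+r$ and consider the code defined by the tree, on which BP is the optimal bit decoder. Fix an $n$-deviation. At each of its check nodes, reveal the bits of the $k-1$ children outside the deviation. The bits on the deviation then form a repetition code, up to known offsets. Each leaf supplies an independent copy of $X_r$, and each inner variable node supplies a copy of $L$. Further observations can only help, so $P_l^{DE}$ is at least the error probability of a sum of $Jd^{n-1}$ independent copies of $X_r+L$. In particular $P_l^{DE}>0$, and (\ref{eq:rep}) gives
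\[
\limsup_{l\to\infty}\frac{-\ln P_l^{DE}}{d^l}\le\frac Jd\cdot\frac{\alpha_r+\alpha_0}{d^r}.
\]
Now let $r\to\infty$. The same argument with $d^n$ leaves applies to $X_{n+r}$.
\end{proof}

On a graph with cycles we need wrong messages that are strong enough to survive some interference. The next lemma shows that they have nearly the same exponent as arbitrary wrong messages.

\begin{lemma}\label{lem:strong}
Let the channel be sub-Gaussian and below the BP threshold. For every $\zeta>0$ there is $\mu\in(0,A)$ such that, for all large $t$,
\[
\PP(X_t\le-\mu d^t)\ge e^{-(A+\zeta)d^t}.
\]
\end{lemma}

\begin{proof}
The variable $L$ is finite, symmetric and not identically zero. Hence $\PP(L\le-2\lambda)>0$ for some $\lambda>0$. Choose $\tau$ with $\ln(1+ke^{-\tau})\le\lambda/d$. If $z_1\le-M$ and $z_2,\dots,z_k\ge M+\tau$, then (\ref{eq:phi}) applied to $(-z_1,z_2,\dots,z_k)$ gives
\begin{equation}\label{eq:pass}
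\Phi(z)\le-M+\lambda/d .
\end{equation}

For a large $t_0$, put $M_{t_0}=0$ and $M_{t+1}=dM_t+\lambda$. Then $\lambda d^{t-t_0-1}\le M_t\le\lambda d^{t-t_0}$ for $t>t_0$. By (\ref{eq:sandwich}), $\alpha_t\ge Ad^t-\alpha_0$. So if $t_0$ is large enough, then $\lambda d^{-t_0}\le A$ and
\[
\PP(X_t<M_t+\tau)\le\beta_te^{(M_t+\tau)/2}\le\tfrac12\qquad(t\ge t_0).
\]
Let $p_t=\PP(X_t\le-M_t)$. Suppose that the channel LLR is at most $-2\lambda$ and that the inputs of all $d$ check nodes satisfy the hypothesis of (\ref{eq:pass}) with $M=M_t$. Then $X_{t+1}\le-M_{t+1}$. Therefore $p_{t+1}\ge\theta p_t^d$ with $\theta=2^{-dk}\PP(L\le-2\lambda)$, and
\[
\frac{-\ln p_t}{d^t}\le\frac{-\ln p_{t_0}-\ln\theta}{d^{t_0}}\qquad(t\ge t_0).
\]
Since $p_{t_0}\ge\cE(X_{t_0})$, (\ref{eq:delim}) shows that the right side is at most $A+\zeta$ for large $t_0$. Take $\mu=\lambda d^{-t_0-1}$.
\end{proof}

\section{Performance Bounds of Individual Regular LDPC Codes}\label{sec:main}

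We first state the main theorem and its consequences for random codes. We then give two intermediate lemmas and derive the theorem from them.

\subsection{Main Result}

The theorem uses two deterministic properties of the Tanner graph. Put $\kappa=2\ln(2^{K+2}eK)$.

\begin{definition}[Admissible graph]
A $(J,K)$-regular graph $G$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(G1)] Every connected subgraph with $p$ vertices and $s$ edges, $1\le s\le N/\kappa$, satisfies $s-p\le\kappa s/\ln(N/s)$.
\item[(G2)] On the orthogonal complement of the constant vectors, all eigenvalues of the real matrix $H^{\mathsf T}H$ are at most $2(d+k)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $3\le J<K$. Let the channel be a nontrivial BEC, or a sub-Gaussian BMS channel below the BP threshold, and let $a$ be as in Theorem~\ref{thm:de}. For every $\varepsilon>0$ there are $l_0$, $R$ and $\delta\in(0,1]$, depending only on $J$, $K$, $\varepsilon$ and the channel, with the following property. If $G$ is an admissible graph of length $N$, the variable node $v$ is $R$-tree-like, and
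\[
l_0\le l\le\log_{J-1}(\delta N),
\]
then
\begin{equation}\label{eq:main}
\exp\{-(a+\varepsilon)(J-1)^l\}\le P_v(G,l)\le\exp\{-(a-\varepsilon)(J-1)^l\}.
\end{equation}
\end{theorem}

The radius $R$ does not grow with $l$ or $N$, whereas a direct use of density evolution needs $R=2l$. The following lemma, proved in Appendix~\ref{app:adm}, shows that the theorem applies to almost every code.

\begin{lemma}\label{lem:adm}
A graph drawn from LDPC$(N,x^J,x^K)$ is admissible with probability tending to one.
\end{lemma}

\begin{corollary}\label{cor}
Let the degrees and the channel be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are $l_0$ and $\delta>0$ such that, with probability tending to one, a graph $G$ from LDPC$(N,x^J,x^K)$ has the following property. For all $l_0\le l\le\log_d(\delta N)$, the bounds (\ref{eq:main}) hold for all but $o(N)$ bits, and $P_e(G,l)\ge e^{-(a+\varepsilon)d^l}$.
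\item[(ii)] There is a constant $C$ such that, with probability tending to one, $P_e(G,l)\ge e^{-C\min(d^l,N)}$ for all $l\ge1$.
\item[(iii)] There are sequences of admissible graphs whose girth tends to infinity. Along any such sequence, $-d^{-l}\ln P_e(G,l)\to a$ whenever $l\to\infty$ and $d^l=o(N)$.
\end{itemize}
\end{corollary}

\begin{proof}
For fixed $R$, Markov's inequality shows that all but $\sqrt N$ bits are $R$-tree-like with probability tending to one. Apply Theorem~\ref{thm:main} with $\varepsilon/2$, and enlarge $l_0$ to absorb a factor $1/2$. This gives (i).

For (ii), use (i) with $\varepsilon=1$ in its range. For $l<l_0$, with probability tending to one at least half of the bits are $2l_0$-tree-like, so $P_e(G,l)\ge P_l^{DE}/2>0$. Finally, every code in the ensemble has dimension at least $(1-J/K)N$, so at least that many bits lie in the support of a codeword. By (\ref{eq:rep}) and (\ref{eq:word}),
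\begin{equation}\label{eq:ceiling}
P_e(G,l)\ge e^{-O(N)}\qquad\text{for all } G \text{ and } l .
\end{equation}
This covers $d^l>\delta N$.

For each fixed $R$, admissible graphs of girth greater than $2R$ exist for all large $N$, by Lemma~\ref{lem:adm} and Section~\ref{sec:pre}. All their bits satisfy (\ref{eq:main}), which gives (iii).
\end{proof}

To prove Theorem~\ref{thm:main}, we write $l=n+r$ with $n,r\ge1$. The first $r$ iterations are handled by density evolution and the last $n$ by deviations. In the rest of this subsection and in the appendices, ``deviation'' means $n$-deviation.

\begin{definition}[Clean set]
A set $\cC$ of leaves of a deviation $S$ is \emph{clean} if it omits at most $d^{n-r}$ leaves of $S$, and $\pi$ is injective on the union of the cones $T_x$, $x\in\cC$, and the paths from the root to $\cC$.
\end{definition}

For a clean set, the messages $m_x$, $x\in\cC$, are independent copies of $X_r$, and
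\begin{equation}\label{eq:size}
d^n\le(J/d-d^{-r})d^n\le|\cC|\le2d^n .
\end{equation}
The first intermediate lemma provides a clean set for every deviation. It is proved in Appendix~\ref{app:clean}.

\begin{lemma}\label{lem:clean}
For every $r\ge1$ there are $R$ and $\delta\in(0,1]$ with the following property. Suppose that $G$ satisfies (G1), $v$ is $R$-tree-like, and $d^l\le\delta N$. Then for any two deviations $S_0$ and $S$, possibly equal, $S$ has a clean set $\cC$ such that
\begin{equation}\label{eq:sep}
\pi(T_x)\cap\pi(T_y)=\emptyset\qquad\text{for all } x\in\cC \text{ and all leaves } y\ne x \text{ of } S_0\cup S .
\end{equation}
\end{lemma}

Given a clean set $\cC$ of $S$, let $\cI$ be the set of variable nodes that are proper ancestors of members of $\cC$. Let $\cP$ be the set of variable nodes of $S$ outside $\cI\cup\cC$ whose grandparent is in $\cI$. Thus $\cP$ consists of the roots of the maximal branches of $S$ that miss $\cC$. Define the remainder
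\[
\rho(S,\cC)=\sum_{x\in\cI}|L_{\pi(x)}|+\sum_{x\in\cP}|m_x| .
\]
A message $m_x$ with $x\in\cP$ may depend on the entire received word. The second lemma, proved in Appendix~\ref{app:rem}, shows that the remainder is nevertheless small.

\begin{lemma}\label{lem:rem}
For a sub-Gaussian channel there are $C_1,c_1>0$, independent of $n$ and $r$, with the following property. If $G$ satisfies (G2), $d^l\le N$, and $\cC$ is a clean set of a deviation $S$, then
\[
\PP\big(\rho(S,\cC)\ge u\big)\le\exp(-c_1u^2/d^n)\qquad\text{for all } u\ge C_1d^n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be a large integer, to be chosen in terms of $\varepsilon$. Put $l_0=r+1$ and $n=l-r$, and take $R$ and $\delta$ from Lemma~\ref{lem:clean}. We write $o_r(1)$ for a quantity that tends to zero as $r\to\infty$, uniformly in $n$, $G$ and $v$.

Fix a deviation $S_0$. For every deviation $S$, fix a clean set $\cC_S$ satisfying (\ref{eq:sep}), and put $\rho_S=\rho(S,\cC_S)$. These choices do not depend on the channel output. By (\ref{eq:size}) and Theorem~\ref{thm:de},
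\begin{equation}\label{eq:leafcost}
\beta_r^{|\cC_S|}\le\exp\{-(a-o_r(1))d^l\}.
\end{equation}

Steps 1--3 treat sub-Gaussian channels. Put $u=d^{n+3r/4}=d^{-r/4}d^l$. For large $r$, Lemma~\ref{lem:rem} gives
\begin{equation}\label{eq:tail}
\PP(\rho_S\ge u)\le\exp(-c_1d^{r/2}d^l).
\end{equation}

\emph{Step 1: a pointwise inequality.}
Assign signs $\sigma_x$ to the variable nodes of generations $0,\dots,n$ in one of two ways: all signs are $+1$, or $\sigma_x=-1$ exactly when $x\in S_0$. In both cases, for each check node of depth less than $2n$, the sign of its parent is the product of the signs of its children. Since $\Phi$ is odd in each argument, (\ref{eq:phi}) and (\ref{eq:bp}) give, for $x$ of generation less than $n$,
\begin{equation}\label{eq:onestep}
\sigma_xm_x\ge-|L_{\pi(x)}|+\sum_{c\text{ child of }x}\Big(\min_{y\text{ child of }c}\sigma_ym_y-\ln k\Big).
\end{equation}
Let $S$ be a deviation that selects a minimizing child at each of its check nodes. Starting at the root, apply (\ref{eq:onestep}) at every node of the set $\cI$ belonging to $(S,\cC_S)$. The expansion stops at $\cC_S\cup\cP$, and on $\cP$ we use $\sigma_xm_x\ge-|m_x|$. Hence, for every channel output, some deviation $S$ satisfies
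\begin{equation}\label{eq:key}
\sigma_{\rm root}B_v^{(l)}\ge\sum_{x\in\cC_S}\sigma_xm_x-\rho_S-C_0d^n .
\end{equation}

\emph{Step 2: the upper bound.}
Take all signs equal to $+1$. If $B_v^{(l)}\le0$, then by (\ref{eq:key}) some $S$ has $\rho_S\ge u$ or $\sum_{x\in\cC_S}m_x\le u+C_0d^n$. For fixed $S$, Markov's inequality bounds the probability of the second event by $\beta_r^{|\cC_S|}e^{(u+C_0d^n)/2}$. Both $u$ and $d^n$ are $o_r(1)d^l$. So (\ref{eq:count}), (\ref{eq:leafcost}) and (\ref{eq:tail}) give
\[
P_v(G,l)\le e^{C_0d^n}\Big(e^{-c_1d^{r/2}d^l}+e^{-(a-o_r(1))d^l}\Big)\le e^{-(a-\varepsilon)d^l}
\]
for large $r$.

\emph{Step 3: the lower bound.}
Take $\mu$ from Lemma~\ref{lem:strong} with $\zeta=\varepsilon/4$. It does not depend on $r$. Let $\cC^*$ be the set of leaves $x$ of $S_0$ such that $\pi$ is injective on $T_x$ and $\pi(T_x)$ is disjoint from $\pi(T_y)$ for every other leaf $y$ of $S_0$. Define the event
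\[
F=\{m_x\le-\mu d^r\text{ for all }x\in\cC^*\}.
\]
It involves at most $Jd^{n-1}$ independent copies of $X_r$. For large $r$, therefore,
\begin{equation}\label{eq:F}
\PP(F)\ge\exp\{-(A+\zeta)d^r\cdot Jd^{n-1}\}\ge e^{-(a+\varepsilon/2)d^l}.
\end{equation}

We show that, given $F$, the decoder errs with probability at least $1/2$. For each deviation $S$ put
\[
\Delta_S=\sum_{x\in\cC_S\setminus S_0}(\mu d^r-m_x)^+ .
\]
Use the signs that equal $-1$ on $S_0$. By cleanness and (\ref{eq:sep}), $\cC_S\cap S_0\subseteq\cC^*$. So on $F$, every $x\in\cC_S\cap S_0$ has $\sigma_xm_x\ge\mu d^r$. Since $|\cC_S|\ge d^n$, (\ref{eq:key}) shows that on $F$ some $S$ satisfies
\[
-B_v^{(l)}\ge\mu d^l-\Delta_S-\rho_S-C_0d^n .
\]
For large $r$ we have $2u+C_0d^n<\mu d^l$. Then, on $F$, the output $B_v^{(l)}$ is negative unless some $S$ has $\Delta_S\ge u$ or $\rho_S\ge u$.

Fix $S$. By (\ref{eq:sep}), the messages in $\Delta_S$ are independent copies of $X_r$ and are jointly independent of $F$. As $\mu<A$, for large $r$
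\[
\EE e^{(\mu d^r-X_r)^+/2}\le1+\beta_re^{\mu d^r/2}\le2 .
\]
Hence $\PP(\Delta_S\ge u\mid F)\le4^{d^n}e^{-u/2}$. For the remainder we use $\PP(\rho_S\ge u\mid F)\le\PP(\rho_S\ge u)/\PP(F)$ with (\ref{eq:tail}) and (\ref{eq:F}). Summing over $S$ gives
\[
\PP(B_v^{(l)}\ge0\mid F)\le\exp\Big\{-\Big(\tfrac12d^{3r/4}-C_0-\ln4\Big)d^n\Big\}+\exp\Big\{-\big(c_1d^{r/2}-C_0-a-\varepsilon\big)d^l\Big\}.
\]
For large $r$ this is at most $1/2$ for all $n\ge1$. Thus $P_v(G,l)\ge\PP(F)/2\ge e^{-(a+\varepsilon)d^l}$ for large $r$.

\emph{Step 4: the BEC.}
Here every message is $0$ or $+\infty$. If $B_v^{(l)}=0$, some deviation has message $0$ at all its leaves. By (\ref{eq:count}) and (\ref{eq:leafcost}), this has probability at most $\exp\{-(a-o_r(1))d^l\}$.

For the lower bound, continue $S_0$ below each leaf outside $\cC_{S_0}$ down to generation $l$, taking all children of variable nodes and one child of each check node. Each continuation has at most $2d^r$ variable nodes, and there are at most $d^{n-r}$ continuations. Together with the inner variable nodes of $S_0$, this gives at most $4d^n$ nodes. Their images are all erased with probability at least $\beta^{4d^n}$. Additional erasures cannot turn a zero message into a nonzero one. So, conditionally on these erasures, all messages on $\cC_{S_0}$ vanish with probability at least $\beta_r^{Jd^{n-1}}$, and in that case $B_v^{(l)}=0$. Therefore
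\[
P_v(G,l)\ge\tfrac12\beta^{4d^n}\beta_r^{Jd^{n-1}}=\exp\{-(a+o_r(1))d^l\}.
\]
Choosing $r$ large completes the proof.
\end{proof}

\subsection{Discussion of Tightness}

In the first range of (\ref{eq:peng}), the bounds of \cite{peng} have the form $\exp\{-(a'+o(1))d^l\}$. On the BEC and the BI-AWGN channel, $a'=a_0$. On the BSC with crossover probability $q<1/2$, $a'=\frac{J}{2(J-2)}\ln\frac1q>a_0$. Thus, at best, $a'$ is the first term of the non-increasing sequence $a_t$ in (\ref{eq:sandwich}). Theorem~\ref{thm:main} replaces it by the limit $a<a_0$, and the upper bound in (\ref{eq:main}) shows that no smaller constant is possible.

If $a>0$, then (\ref{eq:ceiling}) shows that the conclusion of Corollary~\ref{cor}(iii) fails whenever $d^l/N\to\infty$. Density evolution therefore gives the correct exponent until that exponent is of the order of the block length.

Corollary~\ref{cor}(iii) also determines the decoding complexity. Let $a>0$, and let the target BER $p$ satisfy $p\to0$ and $\ln(1/p)=o(N)$. For the codes in that statement, the least $l$ with $P_e(G,l)\le p$ is
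\[
\Big\lceil\log_{J-1}\frac{\ln(1/p)}{a}+o(1)\Big\rceil .
\]

\begin{remark}
Under linear programming decoding on the BI-AWGN channel, the word error probability is at least $\exp\{-O(N^{2\ln d/\ln(dk)})\}$; see \cite{kv}. That bound concerns a different decoder and does not conflict with (\ref{eq:main}). In BP, the first inequality in (\ref{eq:phi}) limits the influence of a few very large LLRs, and Lemma~\ref{lem:rem} rests on this fact.
\end{remark}

\section{Performance Bounds of Regular LDPC Code Ensembles}\label{sec:avg}

For the ensemble average, which is the quantity studied in \cite{peng}, the restrictions on the channel and the upper limit on $l$ can be dropped.

\begin{theorem}\label{thm:avg}
Let $3\le J<K$, and consider any nontrivial BMS channel. There is $c>0$ such that, for every $\varepsilon>0$, there are $l_0$ and $N_0$ with
\[
\overline P_e(N,l)\ge\max\big\{e^{-(a+\varepsilon)(J-1)^l},\;cN^{1-J}\big\}\qquad\text{for all } l\ge l_0,\ N\ge N_0 .
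\]
\end{theorem}

\begin{proof}
The polynomial term is the familiar effect of rare codes with low-weight words \cite{gallager,mb}; we include the argument. Fix $v$, with check neighbors $c_1,\dots,c_J$ in increasing order. Call $w\ne v$ a \emph{twin} of $v$ if it has the same neighbors.

For large $N$, every graph has at least $N/2$ variable nodes $w$ at distance more than $4$ from $v$. Given such a $w$, with neighbors $c_1',\dots,c_J'$, choose a neighbor $x_i\ne v$ of each $c_i$. For every $i$, replace the edges $x_ic_i$ and $wc_i'$ by $wc_i$ and $x_ic_i'$. The new graph is simple and regular, and in it $w$ is a twin of $v$. The original graph is determined by the new one, by $w$ (at most $k$ choices), and by the list of edges $x_ic_i'$ (at most $(NJ)^J$ choices). Hence $v$ has a twin with probability at least $N/(2k(NJ)^J)$. A twin yields a codeword of weight two, so (\ref{eq:word}) gives $\overline P_e(N,l)\ge cN^{1-J}$ for all $l$.

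If $l\le\sqrt{\ln N}$ and $N$ is large, then $v$ is $2l$-tree-like with probability at least $1/2$. By Theorem~\ref{thm:de}, $\overline P_e(N,l)\ge P_l^{DE}/2\ge e^{-(a+\varepsilon)d^l}$ for $l\ge l_0$. If $l>\sqrt{\ln N}$ and $N$ is large, then $e^{-\varepsilon d^l}\le cN^{1-J}$, so the polynomial bound suffices.
\end{proof}

Theorem~\ref{thm:avg} also shows that the ensemble average can decay doubly exponentially for only $O(\ln\ln N)$ iterations. For larger $l$, a doubly exponential lower bound can be tight only after rare bad codes are excluded, as they are in Theorem~\ref{thm:main}.

\section{Numerical Examples}\label{sec:num}

For $(J,K)=(3,6)$, the first range of (\ref{eq:peng}) ends before $0.25\ln N$ iterations. The second ends near $0.43\ln N$, and beyond that point no computation graph is free of repeated nodes. Theorem~\ref{thm:main} holds up to $\log_2N-O(1)\approx1.44\ln N$ iterations.

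For the constant, take $(J,K)=(3,4)$ on the BEC with erasure probability $0.6$, one of the cases simulated in \cite{peng}. The recursion $\beta_{t+1}=0.6\,(1-(1-\beta_t)^3)^2$ gives $\beta_{14}\approx1.19\times10^{-3}$. Then (\ref{eq:sandwich}) yields
\[
4\times10^{-4}<a<7\times10^{-4},
\]
whereas the constant in the earlier bound is $a_0\approx1.53$.

\section{Conclusion}\label{sec:con}

For almost every $(J,K)$-regular code with $3\le J<K$, a typical bit has error probability $\exp\{-(a+o(1))(J-1)^l\}$ after $l$ iterations of BP, provided that $l\to\infty$ and $(J-1)^l=o(N)$. This holds on the BEC, and on sub-Gaussian BMS channels below the BP threshold. The lower bound carries over to the BER of almost every code, and it is attained by admissible codes whose girth grows arbitrarily slowly.

Several cases remain open. We have not determined the exponent of bits close to short cycles, and these bits may dominate the BER of a code of bounded girth. Above the threshold, on channels other than the BEC, we have proved the lower bound only for the ensemble average. Irregular codes are not treated here.

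\appendices

\section{Proof of Lemma \ref{lem:adm}}\label{app:adm}

For (G1) it suffices to consider the random matching of sockets, since it is simple with probability bounded away from zero. We count connected subgraphs with $s\le N/\kappa$ edges and $p=s-g$ vertices, where $g\ge1$. Note that $p\ge s/K$. There are at most $\binom{2N}{p}\le(2eKN/s)^p$ vertex sets, at most $2^{Kp}$ choices of the sockets used, and at most $s!\le s^s$ ways to pair these sockets. Any $s$ given pairs occur with probability at most $(NJ-s)^{-s}\le N^{-s}$. So the expected number of such subgraphs is at most
\[
(2^{K+1}eK)^s(s/N)^g=2^{-s}e^{\kappa s/2}(s/N)^g .
\]
A violation of (G1) has $g>\kappa s/\ln(N/s)$ and $g\ge1$, and hence $(s/N)^g\le e^{-\kappa s/2}(s/N)^{1/2}$. Summing over $g\le s$ and over $s$, the probability of a violation is at most $N^{-1/2}\sum_s s^{3/2}2^{-s}\to0$.

For (G2) we use a theorem of Brito, Dumitriu and Harris \cite[Theorem 4(i)]{bdh}. It states that the second largest adjacency eigenvalue of a uniformly random simple $(J,K)$-biregular bipartite graph is at most $\sqrt d+\sqrt k+o(1)$ with probability tending to one. The square of this eigenvalue is the largest eigenvalue of $H^{\mathsf T}H$ orthogonal to the constants. Since $d\ne k$, we have $(\sqrt d+\sqrt k)^2<2(d+k)$, and (G2) follows. \qed

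\section{Proof of Lemma \ref{lem:clean}}\label{app:clean}

Let $U$ be the union of $S_0$, $S$ and the cones of their leaves. All these cones have the same number $Q=Q(r)$ of nodes. Put $D=2JQ$. A node of depth $h$ has at most $Dd^{(h'-h)/2}$ descendants in $U$ of depth $h'\ge h$. In particular, for every integer $h$, at most $4Dd^{h/2}$ nodes of $U$ have depth at most $h$.

\subsection{Collisions}

Scan the nodes of $U$ in order of non-decreasing depth, and \emph{keep} the root. A later node whose parent is kept is also kept if its image differs from the images of all nodes kept so far. Otherwise it is a \emph{collision}. Collisions and their descendants are not kept. The kept nodes form a subtree on which $\pi$ is injective. Since $v$ is $R$-tree-like, every collision has depth greater than $R$.

Let $x$ be a collision with parent $y$, and let $x'$ be the kept node with $\pi(x')=\pi(x)$. The depth of $x'$ is at most that of $x$. The edge $\pi(y)\pi(x)$ is not the image of an edge of the kept tree. Otherwise that edge would be $yx'$, and $y$ would have two neighbors in $T$ with the same image. Call $\pi(y)\pi(x)$ an \emph{extra edge}. An extra edge arises from at most two collisions, one for each choice of the endpoint $\pi(y)$.

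\subsection{Counting Collisions at a Given Depth}

Put $\Lambda=\ln\frac1{4D\delta}$, and take $\delta$ so small that $\Lambda\ge6\kappa$. For $h\le2l$ define
\begin{equation}\label{eq:Lambda}
\Lambda_h=\ln\frac{N}{4Dd^{h/2}}\ge\Lambda+\frac{2l-h}{2}\ln d,\qquad j=j_h=\Big\lfloor\frac{\Lambda_h}{6\kappa}\Big\rfloor\ge1 .
\end{equation}
Suppose that the collisions of depth $h$ produce $g\ge1$ distinct extra edges. Let $\Gamma\subseteq G$ consist of these edges and the paths that join their endpoints to $v$ in the image of the kept tree. Then $\Gamma$ is a tree with $g$ added edges. It is therefore connected and has $g-1$ more edges than vertices.

Let $s$ be the number of edges of $\Gamma$. Each of them is the image of an edge of $U$ within depth $h$. Hence $s\le4Dd^{h/2}\le N/\kappa$ and $\ln(N/s)\ge\Lambda_h$. Also, at most $4Dd^{(h-j)/2}$ tree edges lie within depth $h-j$, and each of the at most $2g$ paths has at most $j$ further edges. Thus
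\[
s\le4Dd^{(h-j)/2}+(2j+1)g .
\]
Property (G1) now gives
\[
g-1\le\frac{\kappa s}{\Lambda_h}\le\frac{s}{6j}\le Dd^{(h-j)/2}+\frac g2 .
\]
So the number of collisions of depth $h$ is at most $2g\le4+4Dd^{(h-j_h)/2}$.

\subsection{Construction of the Clean Set}

Call a leaf of $S_0\cup S$ \emph{spoiled} if some node of its cone is not kept. The cone of a spoiled leaf contains a node of depth $2l$ that is not kept, and such a node is a collision or a descendant of one. The number of spoiled leaves is therefore at most
\[
\sum_{h=R+1}^{2l}Dd^{l-h/2}\big(4+4Dd^{(h-j_h)/2}\big)
\le4Dd^l\Big(4d^{-R/2}+Dd^{1-\Lambda/(6\kappa)}\sum_{i\ge0}d^{-i\ln d/(12\kappa)}\Big),
\]
where we used (\ref{eq:Lambda}). The series converges, and the expression in parentheses tends to zero as $R\to\infty$ and $\delta\to0$. Since $d^l=d^{2r}d^{n-r}$, we can choose $R$ and $\delta$, in terms of $r$, $J$ and $K$ only, so that at most $d^{n-r}/(Q+1)$ leaves are spoiled.

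The cones of unspoiled leaves have pairwise disjoint images. So the image of the cone of one spoiled leaf meets at most $Q$ of them. Let $\cC$ be the set of unspoiled leaves $x$ of $S$ for which $\pi(T_x)$ meets $\pi(T_y)$ for no spoiled leaf $y$. Then $\cC$ omits at most $d^{n-r}$ leaves of $S$ and satisfies (\ref{eq:sep}). The cones of its members and their paths to the root are kept, so $\cC$ is clean. \qed

\section{Proof of Lemma \ref{lem:rem}}\label{app:rem}

\subsection{Non-backtracking Walks}

Let $W_s$ be the symmetric $N\times N$ matrix that counts non-backtracking walks of length $2s$ between variable nodes. Then $W_0=I$ and $W_1=H^{\mathsf T}H-JI$. Appending two steps to a walk and separating the cases in which it backtracks gives
\begin{align*}
W_1^2&=W_2+(k-1)W_1+JkI,\\
W_sW_1&=W_{s+1}+(k-1)W_s+dkW_{s-1}\qquad(s\ge2).
\end{align*}
Hence $W_s=q_s(H^{\mathsf T}H)$ for polynomials $q_s$ that satisfy
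\[
q_{s+1}(\xi)=(\xi-d-k)q_s(\xi)-dk\,q_{s-1}(\xi)\qquad(s\ge2).
\]
Let $0\le\xi\le2(d+k)$, and let $z_1,z_2$ be the roots of $z^2-(\xi-d-k)z+dk$, with $|z_2|\le|z_1|$. Then $|z_2|\le\sqrt{dk}<k$. We also have $|z_1|\le k$. Indeed, non-real roots have modulus $\sqrt{dk}$, and real roots satisfy $|z_1|+dk/|z_1|=|\xi-d-k|\le d+k$. The identity
\[
q_{s+1}-z_2q_s=z_1^{s-1}(q_2-z_2q_1)
\]
gives $|q_{s+1}|\le\sqrt{dk}\,|q_s|+O(k^s)$. Therefore $|q_s(\xi)|\le C_2k^s$, with $C_2$ independent of $s$ and $\xi$.

The rows of $W_s$ have a common sum, which is at most $2(dk)^s$. Split a vector $f$ into its constant part and the orthogonal part, and apply (G2) to the latter. We obtain
\begin{equation}\label{eq:norms}
\|k^{-s}W_sf\|_1\le2d^s\|f\|_1,\qquad \|k^{-s}W_sf\|_2\le C_2\|f\|_2+\frac{2d^s\|f\|_1}{\sqrt N}.
\end{equation}

\subsection{A Linear Bound on the Remainder}

By (\ref{eq:phi}), $|\Phi(z)|\le\frac1k\sum_i|z_i|$. Iterating this in (\ref{eq:bp}) shows that, for $x$ in generation $i$,
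\[
|m_x|\le\sum_{s=0}^{l-i}k^{-s}\sum_wW_s(\pi(x),w)\,|L_w| .
\]
For $1\le i\le n$, let $f_i(w)$ be the number of nodes of $\cP$ in generation $i$ with image $w$. Since $\pi$ is injective on $\cI$,
\begin{equation}\label{eq:omega}
\rho(S,\cC)\le\sum_w\omega(w)|L_w|,\qquad \omega=\mathbf 1_{\pi(\cI)}+\sum_{i=1}^n\sum_{s=0}^{l-i}k^{-s}W_sf_i .
\end{equation}
The vector $\omega$ is deterministic.

A node of $\cP$ in generation $i$ has $d^{n-i}$ leaves of $S$ in its cone, and none of them is in $\cC$. These sets of leaves are disjoint for different nodes of $\cP$. Hence $\sum_id^{n-i}\|f_i\|_1\le d^{n-r}$, that is,
\begin{equation}\label{eq:f1}
\sum_{i=1}^nd^{l-i}\|f_i\|_1\le d^n .
\end{equation}
The grandparent of a node of $\cP$ lies in $\cI$ and is thus determined by its image. So a node of $\cP$ is determined by the last two steps of its walk, and $f_i(w)\le Jk$. With (\ref{eq:f1}), this gives $\|f_i\|_2^2\le Jk\,d^{n-(l-i)}$.

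We now use $|\cI|\le2d^n$, $d^n\le N$, (\ref{eq:norms}) and (\ref{eq:f1}) to get
\begin{align*}
\|\omega\|_1&\le2d^n+4\sum_id^{l-i}\|f_i\|_1\le6d^n,\\
\|\omega\|_2&\le\sqrt{2d^n}+C_2\sqrt{Jk\,d^n}\sum_{t\ge0}(t+1)d^{-t/2}+\frac{4d^n}{\sqrt N}\le C_3d^{n/2},
\end{align*}
where $C_3$ depends only on $J$ and $K$.

Because the channel is sub-Gaussian, there is $C_4$ with $\EE e^{t(|L|-\EE|L|)}\le e^{C_4t^2}$ for all real $t$ \cite[Sections 2.5--2.6]{vershynin}. Put $C_1=12\,\EE|L|$. For $u\ge C_1d^n$, the sum in (\ref{eq:omega}) has mean at most $u/2$. The $L_w$ are independent, so the Chernoff bound yields
\[
\PP\big(\rho(S,\cC)\ge u\big)\le\exp\Big(-\frac{u^2}{16C_4\|\omega\|_2^2}\Big)\le\exp\Big(-\frac{u^2}{16C_4C_3^2d^n}\Big).
\]
This proves the lemma with $c_1=1/(16C_4C_3^2)$. \qed

\end{document}
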